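# Scalable Bounds on the Variance and Skew of Interval Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Sampling-based comparison of physical database designs relies on upper bounds for the variance and skew of $n$ query costs that are known only to lie in intervals. The best worst-case guarantee we know of approximates the maximum variance within relative error $\varepsilon$ in $O(n^2/\varepsilon)$ arithmetic operations. We give a randomized algorithm that uses $\tilde O(n+\min\{n\varepsilon^{-1/2},\varepsilon^{-3/4}\})$ operations, and a deterministic one that uses $\tilde O(n^{3/2}\varepsilon^{-1/2})$. Under the Strong Exponential Time Hypothesis, the exponent $1/2$ cannot be lowered at the price of any polynomial in the input length. We also show that maximizing the skew is NP-hard, but admits a fully polynomial approximation scheme with additive error.

## 1 Introduction

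A physical design tool has to choose, among candidate database configurations, the one that executes a workload most cheaply. König and Nabar [16] make this choice from a sample of the queries and estimate the probability that it is correct. Their estimate depends on the variance and skew of the query costs, both of which a sample can badly underestimate. They therefore derive an interval for every cost and maximize each statistic over these intervals.

Maximizing the variance is NP-hard [11]. The approximation result proved in [16, Section 6.2] is a dynamic program on a grid of spacing $\rho$. For intervals of total length $D$ it takes $O(n^2+nD/\rho)$ steps, and its additive error is about $2\rho$ times the average cost. On intervals inside $[0,1]$, this gives error $\varepsilon$ in $O(n^2/\varepsilon)$ steps. The complexity of maximizing the skew is left open there.

Two obstacles stand in the way of a faster algorithm. First, a table with one entry per grid value has size at least proportional to $1/\varepsilon$. We store vertices of a convex hull instead, where spacing $\delta$ causes an error of only $\delta^2$. Second, errors accumulate when many partial solutions are combined. We arrange for the errors within each level of the computation to cancel.

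### 1.1 Our Contributions

- We approximate the maximum variance within relative error $\varepsilon$ by a randomized algorithm using $\tilde O(n+\min\{n\varepsilon^{-1/2},\varepsilon^{-3/4},(n\varepsilon)^{-3/2}\})$ operations. This is near-linear for all $\varepsilon\ge n^{-5/3}$. A deterministic version uses $\tilde O(n^{3/2}\varepsilon^{-1/2})$ operations. The intervals are arbitrary (Sections 4 and 5).
- We show that the exponent $1/2$ is optimal under the Strong Exponential Time Hypothesis, SETH (Section 6).
- We show that maximizing the skew is NP-hard, and that additive error $\varepsilon$ is attainable in time polynomial in the input length and $1/\varepsilon$ (Section 7).

Section 2 discusses earlier work, and Section 3 states the main theorem. Section 4 reduces the input to a small subset problem, which Section 5 solves. Sections 6 and 7 treat the lower bound and the skew.

## 2 Related Work

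Ferson et al. proved variance maximization NP-hard [11] and gave an exact algorithm that is exponential in the worst case [12]. Černý, Rada and Sokol [5] showed that this algorithm is fast on suitable random inputs. Černý and Hladík [4] give a pseudopolynomial method. De Angelis [8] gives a polynomial-time upper bound that is exact on a class of inputs.

The strongest worst-case approximation guarantee we know comes from *half-products*, which are functions $\sum_{i<j}a_ib_jx_ix_j-\sum_i c_ix_i$ of binary variables [2]. Let $x_i$ indicate that value $i$ moves from its lower to its upper endpoint. The resulting gain in variance is the negative of a half-product, and it is at most the maximum variance. The scheme of Erel and Ghosh [10] therefore gives relative error $\varepsilon$ in $O(n^2/\varepsilon)$ operations. Fast schemes also exist for Partition and Knapsack [6, 7]. However, even weak approximation of Subset Sum needs an essentially linear dependence on $1/\varepsilon$ under SETH [19]. Our bounds are sublinear in $1/\varepsilon$.

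Several of our tools are known. Separating large from small items goes back to Ibarra and Kim [14]. Approximating convex curves with about $\varepsilon^{-1/2}$ pieces is classical [9], and our Lemma 4 is close to the relative-error construction of Magnanti and Stratila [18]. Random splitting and ordering limit partial sums in the knapsack algorithms of [3, 13]. Lemma 6 is a Shapley–Folkman argument [21], carried out by pairwise rounding as in [20]. What is new is the reduction of Section 4 and the way Section 5 combines these tools.

Ranges of higher moments over intervals are studied in [17], and the third central moment for a restricted class of intervals in [15]. We know of no earlier hardness result for the normalized skew. König and Nabar mention an approximation method for it, without describing it or stating a guarantee.

## 3 Problem Statement

### 3.1 Notation

The input consists of $n\ge2$ rational intervals $[c_i-r_i,c_i+r_i]$. A vector $v$ is *feasible* if each $v_i$ lies in its interval. With $\bar v$ denoting the mean, put
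$$\sigma^2(v)=\frac1n\sum_i(v_i-\bar v)^2,\qquad \nu=\frac{n-1}{n^2}\sum_i r_i^2 .$$

We count arithmetic operations, comparisons and draws of uniform random integers. All numbers that occur have polynomial bit length. Rounding, including that of square roots, is done by binary search. The notation $\tilde O$ hides powers of $\log(n/\varepsilon)$.

### 3.2 The Variance Bounding Problem

**Problem Formulation:** *Given the intervals and $\varepsilon\in(0,1)$, find a feasible $v$ with $\sigma^2(v)\ge(1-\varepsilon)\sigma^2_{\max}$, where $\sigma^2_{\max}$ is the largest variance of a feasible vector.*

The variance is convex, so some maximizer uses only endpoints. Choosing endpoints independently and uniformly gives expected variance $\sigma^2(c)+\nu$. Hence $\nu\le\sigma^2_{\max}$, and additive error $\varepsilon\nu$ suffices.

**Theorem 1.** *For any intervals and any $\varepsilon\in(0,1)$, a feasible $v$ with*
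$$\sigma^2(v)\ \ge\ \sigma^2_{\max}-\varepsilon\nu\ \ge\ (1-\varepsilon)\sigma^2_{\max}$$
*can be found*

*(a) with probability at least $1/2$, in $\tilde O\big(n+\min\{n\varepsilon^{-1/2},\ \varepsilon^{-3/4},\ (n\varepsilon)^{-3/2}\}\big)$ operations;*

*(b) deterministically, in $\tilde O(n^{3/2}\varepsilon^{-1/2})$ operations.*

The output in (a) is always feasible, so the best of $\lceil\log_2(1/\beta)\rceil$ runs fails with probability at most $\beta$. On success, $\sigma^2(v)+\varepsilon\nu$ lies between $\sigma^2_{\max}$ and $(1+\varepsilon)\sigma^2_{\max}$. This is the conservative bound needed in [16].

## 4 Reducing the Input

The problem is trivial if all $r_i$ vanish. Otherwise we rescale the input so that
$$6\le\varepsilon(n-1)\sum_i r_i^2\le24 .$$
This takes one division by $\max_i r_i$, followed by $O(\log(n/\varepsilon))$ doublings or halvings. It now suffices to maximize $n^2\sigma^2$ within additive error $6$.

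### 4.1 From Intervals to Items

An *item* has a weight $w_i$ of either sign and a cost $p_i\ge0$. Given a target $t$, the *subset problem* is to minimize
$$F(S)=p(S)+(w(S)-t)^2$$
over sets $S$ of items, where $p(S)$ and $w(S)$ are sums over $S$. We write $S^*$ for a fixed optimal set and $F^*$ for its value. Comparison with the empty set gives
$$F^*\le t^2,\qquad |w(S^*)-t|\le|t|,\qquad |w(S^*)|\le2|t|. \tag{1}$$

**Lemma 2.** *Let $A=\lceil192/(\varepsilon n)\rceil$. In $\tilde O(n)$ operations one can construct a subset problem on $n$ items with $\sum_i w_i^2\le A$ and $4t^2\le A$. Its sets $S$ correspond to the choices of endpoints $v^S$, and $n^2\sigma^2(v^S)=U-F(S)$ for a constant $U$.*

*Proof.* We first find a number $\tau$ and signs $\chi_i$ such that
$$\chi_i(c_i-\tau)\ge0\ \text{ for all } i,\qquad \Big|\sum_i(c_i+\chi_ir_i-\tau)\Big|\le\max_i r_i .$$
Sort the centers and sweep $\tau$ upward. Start with all signs positive, and switch $\chi_i$ when $\tau=c_i$, one index at a time. The sum decreases from $+\infty$ to $-\infty$. It is linear between switches and drops by $2r_i$ at switch $i$. Either it reaches zero, or some switch $i$ carries it across zero. In the second case its absolute value is at most $r_i$ just before or just after the switch.

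Set $v_i^S=c_i-\chi_ir_i$ for $i\in S$, and $v_i^S=c_i+\chi_ir_i$ otherwise. Define
$$w_i=-2\chi_ir_i,\qquad p_i=4nr_i|c_i-\tau|,\qquad t=-\sum_i(v_i^\emptyset-\tau).$$
The identity $n^2\sigma^2(v)=n\sum_i(v_i-\tau)^2-\big(\sum_i(v_i-\tau)\big)^2$ gives the claim with $U=n\sum_i(v_i^\emptyset-\tau)^2$. Finally, $4t^2\le\sum_iw_i^2\le96/(\varepsilon(n-1))\le A$. ∎

### 4.2 Bundling the Small Items

For an integer $B\ge2$, call a subset problem *$B$-reduced* if:

- its number of items $m$ is a power of two with $m\le B$;
- $\sum_iw_i^2\le B$, $t^2\le B$, and every $p_i\le B$;
- all weights and costs are multiples of $B^{-3}$.

**Lemma 3.** *In $\tilde O(n)$ operations, the problem of Lemma 2 can be turned into a $B$-reduced problem with $B=41A$ and $m\le2n$. A solution of the reduced problem with additive error $1$ yields a solution of the original with additive error $6$.*

*Proof.* Discard items of weight zero. Call an item *large* if $|w_i|>1$ and *small* otherwise. There are at most $A$ large items, and their absolute weights sum to at most $A$. By (1), the total weight $y$ of the small items of $S^*$ satisfies $|y|\le2A$.

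The *rate* of an item is $p_i/|w_i|$. Removing an item from $S^*$ cannot decrease $F$, so a small item of $S^*$ has rate at most $2|t|+1\le2A$. Discard all small items of higher rate.

For each sign of the weight, sort the small items by increasing rate and cut the sequence into *bundles*. Close a bundle as soon as its absolute weight reaches $1$, or the next rate exceeds the bundle's first rate by more than $1$. Every bundle has absolute weight at most $2$, and at most $2A+1\le3A$ bundles of each sign have absolute weight below $1$. Keep the first $5A$ bundles of each sign. For each sign, either all bundles are kept or the kept ones have total absolute weight at least $2A\ge|y|$.

The new items are the large items and the kept bundles. We claim that the optimum rises by at most $3$. By symmetry assume $y\ge0$. Take the positive small items in sorted order, the last one fractionally, until their weight is $y$. This greedy choice costs no more than the small items of $S^*$, because the positive ones among them weigh at least $y$ and costs are nonnegative.

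The greedy choice consists of whole kept bundles and possibly part of one more. Replace that part by the whole bundle, taken with the probability that preserves the expected weight. Rates within a bundle differ by at most $1$, so the expected cost rises by at most $2$. The variance of the weight is at most $1$. Together with the large items of $S^*$, this gives a random solution with expected value at most $F^*+3$, proving the claim.

There are at most $\min\{n,11A\}$ new items, and their squared weights sum to at most $41A=B$. Delete those of cost above $B$, which by (1) belong to no optimal set. Pad with items $(0,0)$ to the next power of two, and round weights and costs toward zero to multiples of $B^{-3}$.

Both before and after rounding, $|w(S)-t|\le\sqrt{mB}+\sqrt B\le2B$. Rounding therefore changes each $F(S)$ by at most $B^{-2}+4B\cdot B^{-2}\le1$. The total error is at most $3+2\cdot1+1=6$. ∎

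## 5 Solving the Reduced Problem

Fix a $B$-reduced problem. A *point* of a set $J$ of items is a pair $z=(w(S),p(S))$ with $S\subseteq J$. We write its coordinates as $w(z)$ and $p(z)$, and define
$$F(z)=p(z)+(w(z)-t)^2,\qquad h(z)=p(z)+2w(z)^2 .$$
We call $h(z)$ the *height* of $z$. Stored points carry pointers from which their subsets can be recovered.

A *split solution* is a sequence $(z_1,\dots,z_k)$ of points of the parts of an ordered partition of the items. Its *value* $F(\sum_jz_j)$ is at least $F^*$. Two split solutions on the same partition are *close* if
$$\Big|\sum_{j\in I}\big(w(z'_j)-w(z_j)\big)\Big|\le4$$
for every interval $I$ of indices.

### 5.1 Thinning a Set of Points

**Lemma 4.** *Given a set $X$ of points and $0<\delta\le1$, one can compute in $\tilde O(|X|)$ operations a subset $\mathrm{Thin}(X,\delta)$ of size $O(\delta^{-1}\log B)$ with the following property. For every $z\in X$ there is a random element $Z$ of the subset with*
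$$\mathbb E\,w(Z)=w(z),\qquad \mathbb E\,h(Z)\le(1+\delta^2)h(z).$$

*Proof.* Compute the lower convex envelope $g$ of the pairs $(w(z),h(z))$, $z\in X$. Keep the one or two vertices at which $g$ is smallest. We describe the increasing part of $g$; the decreasing part is symmetric.

Let its vertices be $(x_0,h_0),\dots,(x_\ell,h_\ell)$, and let $\kappa_j>0$ be the slope between vertices $j-1$ and $j$. Vertex $0$ is already kept. From a kept vertex $a<\ell$, advance to the largest $b>a$ such that either $b=a+1$, or
$$\kappa_b\le(1+\delta)\kappa_{a+1}\quad\text{and}\quad h_b\le(1+\delta)h_a .$$
Keep $b$ and continue from there.

If $b=a+1$, the chord from $a$ to $b$ coincides with $g$. Otherwise it exceeds $g$ at any $x\in[x_a,x_b]$ by at most
$$(\kappa_b-\kappa_{a+1})(x_b-x_a)\le\delta\kappa_{a+1}(x_b-x_a)\le\delta(h_b-h_a)\le\delta^2g(x).$$
Given $z$, let $Z$ be the mixture of the kept vertices enclosing $w(z)$ that has mean weight $w(z)$. Since $g(w(z))\le h(z)$, it has the stated property.

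It remains to count the kept vertices. Weights are multiples of $B^{-3}$ in $[-B,B]$, and heights are multiples of $B^{-6}$ in $[0,3B^2]$. All positive heights and slopes thus lie between $B^{-O(1)}$ and $B^{O(1)}$, and only $h_0$ can vanish. A step from $a$ to $b<\ell$ has $\kappa_{b+1}>(1+\delta)\kappa_{a+1}$ or $h_{b+1}>(1+\delta)h_a$. So either the outgoing slope grows by a factor $1+\delta$ in this step, or the height does so within two steps. Each case occurs $O(\delta^{-1}\log B)$ times. ∎

Lemma 4 preserves weights only in expectation. The coefficient $2$ in the height lets us bound the actual change as well, provided that the solution is nearly optimal.

**Lemma 5.** *Let $(z_j)$ be a split solution of value $f$. Let $Z_j$ be independent random points of the same parts, with $\mathbb E\,w(Z_j)=w(z_j)$ and $\sum_j(\mathbb E\,h(Z_j)-h(z_j))\le\eta$. If $f+\eta\le F^*+1$, then some outcome of $(Z_j)$ is close to $(z_j)$ and has value at most $f+\eta$.*

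*Proof.* Put $V=\sum_j\operatorname{Var}w(Z_j)$. The expected cost rises by at most $\eta-2V$, and the expected squared term of $F$ rises by exactly $V$. Hence $\mathbb E\,F(\sum_jZ_j)\le f+\eta-V$.

Let $W$ be the largest absolute prefix sum of the independent centered variables $w(Z_j)-w(z_j)$. Doob's $L^2$ maximal inequality gives $\mathbb E\,W^2\le4V$. Some outcome therefore satisfies
$$F\Big(\sum_jZ_j\Big)+\frac{W^2}{4}\le f+\eta\le F^*+1 .$$
The first term is at least $F^*$, so $W\le2$. A sum over an interval is a difference of two prefix sums, so this outcome is close to $(z_j)$. ∎

### 5.2 Merging Two Sets of Points

Fix $0<\Delta\le1$ and cut the weight axis into *cells* $[j\Delta,(j+1)\Delta)$. Let $\mathrm{cells}(X)$ be the number of cells occupied by $X$.

Let $X$ and $Y$ be sets of points of disjoint sets of items. For each set and each cell it occupies, compute the lower convex hull of its points in that cell, in the $(w,p)$-plane. For every pair consisting of a hull of $X$ and a hull of $Y$, compute the lower hull of their Minkowski sum by merging the edges in order of slope. Let $\mathrm{Merge}(X,Y)\subseteq X+Y$ consist of all vertices obtained. This takes
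$$\tilde O\big(\mathrm{cells}(X)\,|Y|+\mathrm{cells}(Y)\,|X|\big) \tag{2}$$
operations. The error caused by many simultaneous merges does not depend on their number.

**Lemma 6.** *Let $(z_1,\dots,z_k)$ be a split solution of value $f$ with $z_j\in X_j+Y_j$, where $X_j$ and $Y_j$ are sets of points of disjoint subsets of part $j$. Then there is a close split solution with $z'_j\in\mathrm{Merge}(X_j,Y_j)$ and value at most $f+\Delta^2$.*

*Proof.* Move each $z_j$ vertically down to the hull of its pair of cells. This preserves its weight and does not increase its cost. It now lies at a vertex, or inside an edge of width at most $2\Delta$. In the second case call it *fractional*.

Process the indices from left to right. Whenever two of the points processed so far are fractional, slide them along their edges while keeping their total weight fixed. Their total cost is linear in this motion, so we can choose a direction in which it does not increase. Stop when one of them reaches a vertex.

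After index $j$ is processed, the first $j$ points have their original total weight. At most one of them moves again, and it stays on its edge. Every prefix weight therefore ends within $2\Delta$ of its original value, which gives closeness.

After the sweep, the value is at most $f$ and at most one point is fractional. Replace it by a random endpoint of its edge, preserving its mean. The expected value rises by the variance of its weight, which is at most $\Delta^2$. One of the two endpoints does at least as well. ∎

### 5.3 Bounding the Partial Weights

Place the items at the leaves of a complete binary tree with $L=1+\log_2m$ levels. Let $w_u^*$ be the total weight of the items of $S^*$ below node $u$. Call radii $R_u$ *valid* if $|w_u^*|\le R_u$ for every node $u$.

**Lemma 7.** *In $\tilde O(m)$ operations one can choose an order of the items and radii such that either of the following holds, as desired:*

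*(a) $\sum_uR_u^2=O(L^3B)$, and the radii are valid with probability at least $1/2$;*

*(b) $\sum_uR_u^2\le2mB$, the radii are valid, and no randomness is used.*

*Proof.* For (b), use any order and let $R_u$ be the sum of the absolute weights below $u$. By Cauchy–Schwarz, the nodes at depth $j$ contribute at most $2^{-j}mB$.

For (a), use a uniformly random order, and let $B_u$ be the sum of the squared weights below $u$. Consider an inner node $a$. Pair the $j$th leaf of its left child with the $j$th leaf of its right child, and condition on the unordered pairs of items placed there. The difference between the values $w^*$ of the two children is then a sum with independent random signs, whose squared coefficients total at most $2B_a$.

By Hoeffding's inequality, this difference exceeds $2\sqrt{2LB_a}$ in absolute value with probability at most $2e^{-2L}\le1/(2m)$. With probability at least $1/2$, this happens at no inner node. Every child $u$ of every node $a$ then satisfies
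$$(w_u^*)^2\le\big(|w_a^*|/2+\sqrt{2LB_a}\big)^2\le(w_a^*)^2/2+4LB_a .$$

Define $P_{\rm root}=4B$, $P_u=P_a/2+4LB_a$ and $R_u=\lceil\sqrt{P_u}\rceil$. By (1) and induction, these radii are valid on the above event. The sum of $P_u$ grows by at most $8LB$ from one level to the next, so $\sum_uR_u^2=O(L^3B+m)=O(L^3B)$. ∎

### 5.4 The Algorithm

The algorithm adds items one at a time below a chosen depth $d<L$, and merges whole lists above that depth. There are $k=2^d$ nodes at depth $d$, each with $s=m/k$ items. Put
$$Q=B+1+2\sum_u(R_u+8L)^2,$$
where the sum is over all nodes, and
$$\delta_0=\frac1{\lceil\sqrt{6sLQ}\,\rceil},\qquad \delta_1=\frac1{\lceil\sqrt{4LQ}\,\rceil},\qquad \Delta=\frac1{2L}.$$

```
// Input:  ordered B-reduced problem, radii R_u, depth d
// Output: a set of items
for every node u at depth d do
    Y_u := {(0,0)}
    for every item z below u, from left to right, do
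        Y_u := Thin(Y_u ∪ (Y_u + z), δ_0)
for j = d, d-1, ..., 0 do
    for every node u at depth j do
        if j < d then Y_u := Merge(X_left(u), X_right(u))
        X_u := {z ∈ Thin(Y_u, δ_1) : |w(z)| ≤ R_u + 8L}
return the subset of a point of X_root minimizing F
       (the empty set if X_root is empty)
```

Algorithm 1: Solving a reduced subset problem

**Lemma 8.** *If the radii are valid, Algorithm 1 returns a set of value at most $F^*+1$. For a suitable $d$, it always uses $\tilde O(\min\{m^{3/2}Q^{1/2},(mQ)^{3/4}\})$ operations.*

*Proof.* **Accuracy at the bottom:** For a node $u$ at depth $d$, let $z^*_{u,j}$ be the point formed by the members of $S^*$ among its first $j$ items. We follow this sequence with a random element $Z_{u,j}$ of the current list, starting at $(0,0)$. In step $j$ we add item $j$ if it belongs to $S^*$, and then apply Lemma 4. Thus $\mathbb E\,w(Z_{u,j})=w(z^*_{u,j})$ throughout.

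Let $\eta_{u,j}=\mathbb E\,h(Z_{u,j})-h(z^*_{u,j})$. Because the mean weights agree, adding the same item to both points leaves this difference unchanged. Hence
$$\eta_{u,j}\le(1+\delta_0^2)\,\eta_{u,j-1}+\delta_0^2\,h(z^*_{u,j}).$$
Since $s\delta_0^2\le1$, we obtain $\eta_{u,s}\le3\delta_0^2\sum_jh(z^*_{u,j})$.

For fixed $j$, the prefixes belonging to different $u$ are disjoint, and each is a disjoint union of at most $L$ subtrees. By Cauchy–Schwarz and (1),
$$\sum_uh(z^*_{u,j})\le p(S^*)+2L\sum_{\text{all nodes }a}R_a^2\le LQ .$$
Therefore $\sum_u\eta_{u,s}\le3\delta_0^2sLQ\le1/2$. Run the random processes independently for different $u$. Lemma 5 gives a split solution with $z_u\in Y_u$ that has value at most $F^*+1/2$ and is close to the split solution of $S^*$.

**Accuracy on the upper levels:** We carry this solution up to the root, replacing it once for each level of thinnings and once for each level of merges. There are $2d+1\le2L-1$ such replacements. We claim that after $i$ of them:

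1. the value is at most $F^*+\frac12+\frac i{4L}$;
2. the weight below any node $a$ at or above the current level differs from $w_a^*$ by at most $4(i+1)$.

Both statements hold for $i=0$. They keep the value below $F^*+1$, and the absolute weight below $a$ at most $R_a+8L$.

For a level of merges, add the points of siblings and apply Lemma 6. The value rises by at most $\Delta^2\le1/(4L)$.

For a level of thinnings, the current points have total cost at most $F^*+1\le B+1$. By statement 2, their heights sum to at most $Q$. Apply Lemma 4 to each point independently, and then Lemma 5 with $\eta=\delta_1^2Q\le1/(4L)$.

In both cases the new solution is close to the old one. The nodes of the current level below $a$ form an interval, so statement 2 is preserved. In particular, the chosen points pass the weight test in the definition of $X_u$. The root list thus contains a point of value at most $F^*+1$.

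**Overhead:** The bottom phase performs $m$ thinnings on lists of size $\tilde O(\sqrt{sQ})$. Including the extra thinning at depth $d$, it costs $\tilde O(m^{3/2}\sqrt{Q/k})$.

Each $X_u$ has size $\tilde O(\sqrt Q)$ and occupies $O(L(R_u+8L))$ cells. A level has at most $k$ nodes, so by Cauchy–Schwarz its lists occupy $\tilde O(\sqrt{kQ})$ cells in total. By (2), all merges and the thinnings that follow them cost $\tilde O(Q\sqrt k)$. This term is absent when $d=0$.

If $m^3\le Q$, take $d=0$. The cost is $\tilde O(m^{3/2}Q^{1/2})$, which is then the smaller of the two claimed bounds. Otherwise let $k$ be the largest power of two not exceeding $\sqrt{m^3/Q}$. Since $Q\ge B\ge m$, we have $1\le k\le m$. Both terms are then $\tilde O((mQ)^{3/4})$, which is the smaller bound in this case. ∎

*Proof of Theorem 1.* Apply Lemmas 2, 3, 7 and 8. If the radii are valid, the error in $n^2\sigma^2$ is at most $6\le\varepsilon n^2\nu$. Building the reduced problem and recovering $v$ cost $\tilde O(n)$.

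If $n\varepsilon\ge1$, the reduced problem has constant size. Otherwise $B=O(1/(n\varepsilon))$ and $m\le\min\{2n,B\}$, so $mB=O(1/\varepsilon)$.

With Lemma 7(a), we have $Q=\tilde O(B)$. Part (a) follows from
$$m^{3/2}B^{1/2}=O(n\varepsilon^{-1/2}),\qquad (mB)^{3/4}=O\big(\min\{\varepsilon^{-3/4},(n\varepsilon)^{-3/2}\}\big).$$
With Lemma 7(b), we have $Q=\tilde O(mB)=\tilde O(1/\varepsilon)$, which gives part (b). ∎

## 6 Optimality of the Exponent

SETH asserts that for every $\gamma>0$ there is a $k$ such that $k$-SAT on $N$ variables cannot be solved in time $O(2^{(1-\gamma)N})$. Abboud et al. [1, Theorem 1] deduce the following from it. For every $\gamma>0$ there is a $\gamma'>0$ such that Subset Sum with $N$ numbers and target $T$ cannot be solved in time $O(T^{1-\gamma}2^{\gamma'N})$.

We combine this with the construction of Ferson et al. [11]. For nonnegative integers $b_1,\dots,b_n$ and intervals $[-b_i,b_i]$,
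$$n^2\sigma^2_{\max}=n\sum_ib_i^2-\min_{\chi\in\{\pm1\}^n}\Big(\sum_i\chi_ib_i\Big)^2. \tag{3}$$

**Theorem 9.** *Assume SETH. For no $\gamma>0$ can $\sigma^2_{\max}$ be approximated within relative error $\varepsilon$ in time $\varepsilon^{-1/2+\gamma}$ times a polynomial in the input length. If SETH holds for bounded-error randomized algorithms, so does this conclusion.*

*Proof.* We may assume $\gamma<1/2$. Take a Subset Sum instance $b_1,\dots,b_N\le T$, and append $b_n=|\sum_{i\le N}b_i-2T|$, where $n=N+1$. The instance is solvable exactly when the minimum in (3) is zero. Otherwise that minimum is at least $1$.

Put $U=n\sum_ib_i^2=O(N^3T^2)$. Relative error $\varepsilon=1/(3U)$ distinguishes the two cases. The assumed algorithm would thus solve Subset Sum in time $T^{1-2\gamma}\operatorname{poly}(N,\log T)$, contradicting [1]. ∎

## 7 Bounding the Skew

For a nonconstant vector $v$, Fisher's skew is
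$$G_1(v)=\frac{\frac1n\sum_i(v_i-\bar v)^3}{\sigma(v)^3}.$$
The expression displayed in [16] differs from this by a factor depending only on $n$.

**Problem Formulation:** *Given intervals that admit a nonconstant feasible vector, maximize $G_1$ over all such vectors.*

### 7.1 Hardness

**Theorem 10.** *Deciding whether the maximum of $G_1$ is at least a given rational number is NP-hard. The same holds for $|G_1|$, and both statements hold even when all endpoints are nonnegative integers.*

*Proof.* Let the positive integers $b_1,\dots,b_k$ be a Partition instance. Put $b=\max_ib_i$, $\Lambda=27k^2b^3$ and $\xi=b/\Lambda\le1/27$. Use the intervals $[-b_i,b_i]$ together with $k$ copies of the single point $-\Lambda$.

Let $\bar y$, $q$ and $\zeta$ be the mean, variance and third central moment of the first $k$ values. Then $|\bar y|\le b$, $q\le b^2$ and $|\zeta|\le2bq$. With $D=\Lambda+\bar y$, the full vector has variance $(D^2+2q)/4$ and third central moment $(4\zeta+6qD)/8$. Hence
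$$G_1=\frac{4\zeta+6qD}{(D^2+2q)^{3/2}} .$$

The numerator lies between $6q\Lambda(1-3\xi)$ and $6q\Lambda(1+3\xi)$. The denominator lies between $\Lambda^3(1-\xi)^3$ and $\Lambda^3(1+2\xi)^3$. Thus $G_1\ge0$ for every feasible vector, and
$$\Big|\frac{\Lambda^2G_1}{6}-q\Big|\le9\xi q\le\frac1{3k^2}.$$

Let $q_0=\frac1k\sum_ib_i^2$. By (3), the maximum of $q$ equals $q_0$ if a partition exists, and is at most $q_0-1/k^2$ otherwise. The threshold $6\Lambda^{-2}\big(q_0-1/(2k^2)\big)$ therefore separates the two cases. Adding $\Lambda$ to all endpoints makes them nonnegative and does not change $G_1$. ∎

### 7.2 Approximation

A fixed grid does not suffice here, since a maximizer may have a very small variance. We first determine the scale of a maximizer.

**Theorem 11.** *If a nonconstant feasible vector exists, the maximum of $G_1$ is attained. For $\varepsilon\in(0,1)$, a feasible vector within additive error $\varepsilon$ of the maximum can be found deterministically in time polynomial in the input length and $1/\varepsilon$.*

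*Proof.* **Choosing the scale:** Let $g_0$ and $g_1$ be the smallest and largest positive differences between endpoints. Take a nonconstant feasible vector. Translate it until some coordinate is at an endpoint $a$ of its interval. Then dilate it about $a$ until a coordinate different from $a$ is at an endpoint of its interval. Both operations preserve feasibility and $G_1$, and the resulting vector has range at least $g_0$.

By compactness, a maximizer $v^*$ exists, and we may assume that one of its coordinates is an endpoint $a$. Its range lies in $(R/2,R]$ for some $R=2^jg_0$ with $0\le j\le\lceil\log_2(g_1/g_0)\rceil$. We try all pairs $(a,R)$, applying the map $x\mapsto(x-a)/R$ in each trial. Write $x^\circ$ for the vector $x$ with its mean subtracted. In the correct trial, $v^*\in[-1,1]^n$ and $\|(v^*)^\circ\|_2\ge1/(2\sqrt2)$.

**Searching the grid:** Put $N=\lceil48n/\varepsilon\rceil$. Consider vectors $x\in[-1,1]^n$ whose coordinates are multiples of $1/N$ and lie within $1/N$ of their intervals. The triple $(\sum x_i,\sum x_i^2,\sum x_i^3)$ takes only $O(n^3N^6)$ values, so dynamic programming finds all attainable triples, each with a witness.

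A triple determines both $\|x^\circ\|_2$ and $G_1(x)$. Among the witnesses with $\|x^\circ\|_2\ge1/4$, if there are any, choose one of largest skew and move each coordinate to the nearest point of its interval. Return the best vector over all trials. Skews can be compared exactly through their signs and squares.

**Accuracy:** We have $G_1(x)=\sqrt n\sum_iu_i^3$ with $u=x^\circ/\|x^\circ\|_2$, and $\sum_iu_i^3$ is $3$-Lipschitz on the unit ball. Suppose that $\|x^\circ\|_2\ge1/4$ and $\|x-x'\|_\infty\le1/N$. Then $x'$ is nonconstant, and
$$|G_1(x)-G_1(x')|\le3\sqrt n\cdot\frac{2\|x-x'\|_2}{\|x^\circ\|_2}\le\frac{24n}{N}\le\frac\varepsilon2 .$$
In the correct trial, rounding $v^*$ to the grid leaves its centered norm above $1/4$ and loses at most $\varepsilon/2$. Moving the chosen witness into the intervals loses at most another $\varepsilon/2$. ∎

Applying Theorem 11 also to the reflected intervals approximates the maximum of $|G_1|$. This is the quantity that enters the sample-size rule used in [16].

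## 8 Conclusion and Outlook

We have shown that, when polynomial factors in the input length are allowed, the optimal exponent of $1/\varepsilon$ for approximating the maximum variance is $1/2$ under SETH. We have also shown that maximizing the skew is NP-hard and has a fully polynomial additive scheme. Both bounds can be used in the selection procedure of [16], whose normal approximation we leave unchanged. Our results are theoretical, and we have not implemented the algorithms.

One gap remains. For randomized running times of the form $\tilde O(n+\varepsilon^{-c})$, we achieve $c=3/4$, while the conditional lower bound excludes only $c<1/2$.
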